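# Learning Wheeler Automata Without Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic finite automata cannot be learned in polynomial time from equivalence queries alone, and under cryptographic assumptions they cannot be learned from random examples. We show that Wheeler automata escape both barriers. Our deterministic polynomial-time learner asks only equivalence queries, proposes only Wheeler DFAs, and returns the minimum Wheeler DFA of the target. For a target of size $m$ and counterexamples of length at most $\ell$ it asks $\tilde O(m\ell)$ queries. As an online predictor it makes $O(m\log m\log(m\ell))$ mistakes. Both bounds are optimal up to logarithmic factors. In particular, Wheeler automata, deterministic or not, are PAC learnable under every distribution. This marks the exact boundary in the hierarchy of co-lexicographic width: Wheeler DFAs have width one, and both barriers return at width two.

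**Keywords**

Wheeler Automata, Equivalence Queries, PAC Learning, Incomplete Transition Function

## 1. Introduction

Angluin's algorithm $L^*$ learns a deterministic finite automaton (DFA) in polynomial time from membership and equivalence queries [1]. Its membership queries are essential. Polynomially many equivalence queries on automata of polynomial size do not suffice [2], and learning DFAs from random labelled examples is as hard as breaking RSA [3]. A learner that can observe a system but cannot experiment on it must therefore restrict its targets.

Gentilini [4], following work on prefix queries [5], recently gave a learner for *incomplete* DFAs that uses membership and equivalence queries. She proposed extending it to classes whose automata cannot be completed, and named Wheeler automata as the case of interest. These are the automata whose states can be sorted according to the co-lexicographic order of the words reaching them. They include tries and de Bruijn graphs, and they underlie many compressed indexes based on the Burrows–Wheeler transform [6, 7, 8].

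One can obtain a Wheeler DFA (WDFA) by running $L^*$ and converting the result [9]. This route uses membership queries, and its hypotheses need not be Wheeler. We keep every hypothesis in the Wheeler class and dispense with membership queries altogether. Let $m$ be the size of the target WDFA and $\ell$ the length of the longest word received. We prove the following.

- WDFAs are learnable in polynomial time from $O(m\ell\log m\log(m\ell))$ equivalence queries on WDFAs (Theorem 8). For such hypotheses this is optimal up to logarithmic factors (Theorem 9).
- WDFAs can be predicted online in polynomial time with $O(m\log m\log(m\ell))$ mistakes. Hence they are PAC learnable from a nearly optimal number of examples (Theorem 10). Polynomial-time prediction remains possible when the order of the alphabet is unknown (Proposition 11).
- Co-lexicographic width [10] arranges all DFAs in a hierarchy, whose first level consists essentially of the WDFAs. At the second level, learning from equivalence queries fails unconditionally, and PAC learning is as hard as learning DNF formulas (Theorem 13).

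Earlier learners without membership queries handle families such as $k$-bounded regular languages [11] and strictly $k$-testable languages [12]. We know of no earlier result of this kind for Wheeler automata. Size must be measured on the Wheeler automaton rather than on the minimum DFA, since every finite language is Wheeler, including the hard instances of [3].

Where Gentilini's algorithm learns the transitions that are present, ours learns those that are *missing*. In a WDFA they amount to $O(m)$ prohibitions of the form "no prefix in this co-lexicographic interval is followed by this letter". Two difficulties arise. A rejected word does not reveal which of its prefixes is at fault. Moreover, the endpoints of the intervals are possibly infinite words whose descriptions may have total length $\Theta(m^2)$. We show that the endpoints can be assembled from shared pieces of total length $O(m\log m)$, and we design a two-level weighting scheme that pays for each piece only once.

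The scheme builds on Littlestone's Winnow [13]. Creating attributes when they first appear comes from [14]. Storing exponentially many weights in groups comes from [15], and was applied to examples consisting of many points in [16]. The endpoints we use are the infimum strings of [17, 18]. The negative results for width two combine an embedding lemma with arguments of Angluin [2] and of Pitt and Warmuth [19].

Section 2 fixes notation. Section 3 presents the learner and an example, and Section 4 analyses it. Section 5 treats lower bounds, prediction and random examples. Section 6 treats width two, and Section 7 concludes.

## 2. Preliminaries

Let $\Sigma$ be a finite totally ordered alphabet and $\epsilon$ the empty word. A DFA $\mathcal A=(Q,q_0,E,F)$ has a partial transition function $E$, and all its states are reachable. Its *size* is $|Q|+|E|+|\Sigma|$. If $\mathcal A$ has a run on $u$, we say that it *reads* $u$ and write $\delta(u)$ for the state reached. Logarithms are binary, and asymptotic bounds assume $m\ge2$ and $\ell\ge1$.

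A *WDFA* is a DFA with a total order on $Q$ such that $q_0$ is the least state, no edge enters $q_0$, and any two edges $p\xrightarrow{a}p'$ and $q\xrightarrow{b}q'$ satisfy:

- (W1) if $a<b$, then $p'<q'$;
- (W2) if $a=b$ and $p<q$, then $p'\le q'$.

By (W1), all edges entering a state carry the same letter. Deleting edges or non-initial states preserves the axioms. The same axioms define Wheeler nondeterministic automata (NFAs). We use two facts from [7, 8]. The minimum WDFA equivalent to a given WDFA is computable in polynomial time, and a Wheeler NFA with $n$ states has an equivalent WDFA with fewer than $2n$ states.

Let $\Delta=\Sigma\cup\{\bot,\#,\top\}$, where $\bot<\#<a<\top$ for all $a\in\Sigma$. We consider left-infinite words over $\Delta$, with positions numbered $1,2,\dots$ *from the right*. The co-lexicographic order $\prec$ compares two such words at the first position where they differ. For $y\in\Delta^+$ and $z\in\Delta^*$, the word
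$$\langle y\rangle z=\cdots yyyz$$
is a *threshold* of size $|yz|$. Two thresholds can be compared in polynomial time. We identify $u\in\Sigma^*$ with $\langle\#\rangle u$. For thresholds $\alpha,\beta$, the *interval* $[\alpha,\beta)$ is the set $\{u\in\Sigma^*\mid\alpha\preceq u\prec\beta\}$.

Let $\dashv$ be an end marker. The *steps* of $w\in\Sigma^*$ are the $|w|+1$ pairs $(u,a)$, with $a\in\Sigma\cup\{\dashv\}$, such that $ua$ is a prefix of $w{\dashv}$. A *rule* is a pair $(I,a)$ with $I$ an interval. It *covers* the steps $(u,a)$ with $u\in I$, and it *fires* on $w$ if it covers a step of $w$. It is *sound* if it fires on no word of the target language $L$.

An *equivalence query* submits an automaton $\mathcal H$. The teacher either confirms that $L(\mathcal H)=L$ or returns an arbitrary word on which the two languages differ. A learner runs in *polynomial time* if, at every moment, the time spent is polynomial in the size of the target and the length of the longest counterexample so far. Until Section 5 the learner knows the ordered alphabet.

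An *online predictor* receives words one at a time and guesses whether each is in $L$ before being told. A *PAC learner* receives bounds $m,\ell$ and labelled words of length at most $\ell$, drawn independently from an arbitrary distribution. With probability at least $1-\gamma$ it must output an efficiently evaluable hypothesis of error at most $\varepsilon$.

## 3. Learning Wheeler Automata from Equivalence Queries

The learner assigns weights to rules and enforces the heavy ones. Each rule is assembled from two parts, so that one long part can serve many rules.

A *guide* is a word $y\in\Delta^+$. A *probe* is a tuple $\pi=(a,W,z,h,\bowtie)$ consisting of a letter $a\in\Sigma\cup\{\dashv\}$, an interval $W$, a word $z\in\Sigma^*$, a length $h\ge1$ and a side ${\bowtie}\in\{\prec,\succeq\}$. A probe is only ever paired with guides of its length $h$. Together they give the rule
$$\pi[y]=\big(\{v\in W\mid v\bowtie\langle y\rangle z\},\ a\big).$$
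Any rule $(W,a)$ is obtained from the guide $\#$ and the probe $(a,W,\epsilon,1,\succeq)$. We call this the *plain pair* of $(W,a)$.

A *window* of $u\in\Sigma^*$ is an interval $[\langle\bot\rangle cf,\langle\top\rangle c'f)$, where $f\in\Sigma^*$ is a suffix of $u$ and $c\le c'$ are in $\Delta$. It consists of the words that end with $f$ preceded by a symbol between $c$ and $c'$. In particular, for $1\le k\le|u|+1$, the words agreeing with $u$ in positions $1,\dots,k$ form a window of $u$. For $k=|u|+1$ this window is $\{u\}$.

Let $P(w)$ be the set of probes $(a,W,z,h,\bowtie)$ such that, for some step $(u,a)$ of $w$, the interval $W$ is a window of $u$, the word $z$ is a suffix of $u$, and $h\le2|u|+1$. Then
$$|P(w)|\le4|\Delta|^2(|w|+1)^4.$$

The learner keeps an *outer weight* $\omega_y>0$ for each guide and an *inner weight* $\rho_y(\pi)\ge0$ for each pair. These define the *score* $S(w)$, which measures the evidence against $w$:
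$$t_y(w)=\min\Big\{1,\sum_{\pi:\ \pi[y]\text{ fires on }w}\rho_y(\pi)\Big\},\qquad S(w)=\sum_y\omega_y\,t_y(w).$$
The *one-sided score* $S^{\bowtie}(u,a)$ of a step is defined in the same way, with the inner sum taken over the probes of side $\bowtie$ for which $\pi[y]$ covers $(u,a)$. The function $\min\{1,\cdot\}$ is monotone and subadditive, so
$$\max S^{\bowtie}(u,a)\ \le\ S(w)\ \le\ \sum S^{\bowtie}(u,a),\tag{1}$$
where the maximum and the sum range over the steps of $w$ and both sides.

For $\theta>0$, the hypothesis $\mathcal H_\theta$ accepts the words all of whose steps have both one-sided scores below $\theta$. Section 3.2 constructs it as a WDFA. Algorithm 1 is the learner.

**Algorithm 1: Wheeler_Learn**

```
Input:  an equivalence oracle for a Wheeler language L
Output: the minimum WDFA for L
1  ω_y ← (2|Δ|)^(−|y|) and ρ_y(π) ← 0 for all y, π;  b ← 0
2  while true do
3      θ ← 1/(2b+2);  submit H_θ
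4      if the answer is yes then return the minimum WDFA equivalent to H_θ
5      let w be the counterexample;  b ← max(b, |w|)
6      if H_θ rejects w then Demote(w)
7      else if S(w) < 1 then Promote(w)
```

### 3.1. Counterexample Processing

Algorithm 2 gives the two updates. In both, $t_y$ is the value of $t_y(w)$ before the update.

**Algorithm 2: Promote and Demote**

```
Promote(w), on its k-th call:  for every guide y do
1      ω_y ← (1 + t_y)·ω_y
2      if t_y < 1 then double ρ_y(π) for all π such that π[y] fires on w
3      add 1/(k(k+1)|P(w)|) to ρ_y(π) for all π ∈ P(w) of length |y|

Demote(w):  for every guide y do
4      ω_y ← (1 − t_y/2)·ω_y
5      ρ_y(π) ← 0 for all π such that π[y] fires on w
```

Line 1 couples the two levels. Whenever doubling adds inner weight to a guide, its outer weight grows enough to pay for the later removal of that inner weight. A useful guide therefore keeps its progress even when it is also paired with many wrong probes.

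### 3.2. Hypothesis Construction

Any finite set of rules defines a small WDFA.

**Lemma 1.** *Let $R$ be a finite set of rules whose endpoints have total size $s$. One can build in polynomial time a WDFA with at most $s+|\Sigma|+2$ states that accepts exactly the words on which no rule of $R$ fires.*

*Proof.* Let $T$ contain the endpoints and the one-letter words, and close $T$ under deletion of the last symbol. A threshold of size $j$ contributes at most $j$ elements, so $|T|\le s+|\Sigma|+1$. For $u,v\in\Sigma^*$, put $u\sim v$ if $\tau\preceq u\Leftrightarrow\tau\preceq v$ for all $\tau\in T$. There are at most $|T|+1$ classes. They are convex, so $\prec$ orders them.

If $ua\prec\tau\preceq va$ with $\tau\in T$, then $\tau=\tau'a$ with $\tau'\in T$ and $u\prec\tau'\preceq v$. Hence $u\sim v$ implies $ua\sim va$, and the edges $[u]\xrightarrow{a}[ua]$ define a complete DFA. Since $T$ contains the one-letter words, the least class is $\{\epsilon\}$, and words with different last letters lie in different classes. This gives the conditions on the initial state and (W1). Axiom (W2) holds because $u\prec v$ implies $ua\prec va$.

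Every interval occurring in $R$ is a union of classes. Delete the edge $[u]\xrightarrow{a}[ua]$ if a rule covers $(u,a)$. Make $[u]$ final if no rule covers $(u,\dashv)$. The reachable part is the required WDFA, and a breadth-first search from $\epsilon$, keeping one representative per class, constructs it. □

The algorithm refers to infinitely many guides, but it can be executed efficiently.

**Lemma 2.** *Suppose that $r$ updates have been made, on words of length at most $\ell$. Then computing $S(w)$, updating on $w$, and building a WDFA $\mathcal H_\theta$ take time polynomial in $r$, $\ell$, $|\Sigma|$, $|w|$ and the bit length of $\theta$.*

*Proof.* Call a probe *active* if it belongs to $P(w')$ for a promoted word $w'$. There are polynomially many active probes, all of length at most $2\ell+1$. All other probes have weight zero, so longer guides contribute nothing and keep their initial weights.

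Order $\Delta^h$ co-lexicographically. For fixed $z$, the map $y\mapsto\langle y\rangle z$ is increasing on $\Delta^h$. For a fixed probe $\pi$, the guides for which $\pi[y]$ fires on a given word therefore form an initial or a final segment of $\Delta^h$, and binary search finds its boundary.

It follows that $\Delta^h$ splits into polynomially many segments on which $\omega_y$ and all $\rho_y(\pi)$ are constant. Each update adds at most one cut per active probe. We store one set of weights per segment. The cardinality of a segment is computed by reading its endpoints as numbers in base $|\Delta|$, so sums over guides take polynomially many arithmetic operations.

The numbers involved have polynomial bit length. Inner weights are below $3$, and the product of the denominators used in Line 3 is a common denominator for them. Each outer weight is its initial value times at most $r$ factors of polynomial bit length.

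It remains to build $\mathcal H_\theta$. The endpoints of the active windows cut $\Sigma^*=[\langle\bot\rangle,\langle\top\rangle)$ into polynomially many intervals $J$, each contained in or disjoint from every active window. Fix $J$, a letter $a$ and a side $\bowtie$. Consider the active probes $\pi=(a,W,z,h,\bowtie)$ with $W\supseteq J$, and call their thresholds $\langle y\rangle z$ the *candidates*. For a threshold $\tau$, put
$$g(\tau)=\sum_y\omega_y\min\Big\{1,\sum_{\pi:\ \tau\bowtie\langle y\rangle z}\rho_y(\pi)\Big\},$$
where $\pi$ ranges over these probes. As above, $g$ is computable in polynomial time, and $g(u)=S^{\bowtie}(u,a)$ for $u\in J$.

The function $g$ is monotone and depends only on which candidates are $\preceq\tau$. As $\tau$ increases from $\langle\bot\rangle$, the truth value of $g(\tau)\ge\theta$ therefore changes at most once, and only at a candidate. We find that candidate by one binary search over $y$ for each probe, taking the least result. Thus $\{u\in J\mid S^{\bowtie}(u,a)\ge\theta\}$ is an interval with computable endpoints of size $O(\ell)$. Apply Lemma 1 to the rules obtained for all $J$, $a$ and $\bowtie$. □

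**Example 3.** Let $a<b<c<d<e$ and $L=ac^*b\cup ec^*d$, a Wheeler language from [7] up to renaming of letters. No finite list of forbidden factors defines $L$, even with markers at both ends. However, $ac^j\prec\langle c\rangle\prec ec^j$ for every $j$.

The first hypothesis accepts $\Sigma^*$. Suppose the teacher returns $eccb$, and let $W$ be the set of words ending with $c$. The promotion gives weight to both
$$\pi=(b,W,\epsilon,1,\succeq)\quad\text{and}\quad\pi'=(b,W,\epsilon,1,\prec).$$
The rule $\pi'[c]$ is unsound, and a demotion on $acb$ resets its weight. The rule $\pi[c]$ is sound and fires on all words $ec^jb$ with $j\ge1$. Its weight is never reset, and each further promotion on such a word doubles $\rho_c(\pi)$ or $\omega_c$. The same guide $c$, with another probe, excludes the words $ac^jd$ with $j\geq 1$.

## 4. Correctness and Complexity

Fix a WDFA $\mathcal A$ for $L$ of size $m$, with states $1<\dots<n$, so that $q_0=1$. For $q>1$, let $\mathrm{pred}(q)$ be the least state with an edge into $q$, and let $\mathrm{lab}(q)$ be the letter of that edge. Put $\mathrm{pred}(1)=1$ and $\mathrm{lab}(1)=\#$. The equations
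$$\lambda_q=\lambda_{\mathrm{pred}(q)}\,\mathrm{lab}(q)$$
define thresholds $\lambda_1,\dots,\lambda_n$ of size at most $n$. Put $\lambda_{n+1}=\langle\top\rangle$. The next lemma is essentially known [17, 18], and we prove it in the form we need.

**Lemma 4.** *We have $\lambda_1\prec\dots\prec\lambda_{n+1}$. If $\mathcal A$ reads $u$, then $\delta(u)=q$ if and only if $u\in[\lambda_q,\lambda_{q+1})$.*

*Proof.* We show by induction on $|u|$ that $\delta(u)\ge q\Leftrightarrow\lambda_q\preceq u$. This is clear if $q=1$ or $u=\epsilon$. Otherwise write $u=u'a$, and let $p=\mathrm{pred}(q)$ and $b=\mathrm{lab}(q)$.

If $a\ne b$, both conditions are equivalent to $a>b$, by (W1). Suppose $a=b$. If $\delta(u')\ge p$, then $\delta(u)\ge q$ by (W2) and determinism. If $\delta(u')<p$, then $\delta(u)\le q$ by (W2), and $\delta(u)\ne q$ by the minimality of $p$. Hence
$$\delta(u)\ge q\iff\delta(u')\ge p\iff\lambda_p\preceq u'\iff\lambda_q\preceq u.$$
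Finally, each state $q$ is reached by some $u$, and then $\lambda_q\preceq u\prec\lambda_{q+1}$. □

Regard each final state as having an outgoing $\dashv$-edge. For every $a\in\Sigma\cup\{\dashv\}$ and every maximal run $p,\dots,p'$ of consecutive states without an $a$-edge, call $([\lambda_p,\lambda_{p'+1}),a)$ a *gap rule*. There are at most $|E|+|F|+|\Sigma|+1\le m+1$ gap rules. By Lemma 4 they are sound. If $w\notin L$, one of them covers the step of $w$ at which $\mathcal A$ fails.

The next lemma expresses the gap rules with guides of nearly linear total length.

**Lemma 5 (Basis).** *There is a set $B$ of $O(m\log m)$ pairs $(y,\pi)$ such that:*

1. *every rule $\pi[y]$ with $(y,\pi)\in B$ is sound;*
2. *for every $w\notin L$ there is $(y,\pi)\in B$ such that $\pi\in P(w)$ and $\pi[y]$ fires on $w$;*
3. *the distinct guides occurring in $B$ have total length $O(m\log m)$.*

*Proof.* **Guides.** Choose a *root* on each cycle of the map $\mathrm{pred}$. If $g$ is the root of a cycle of length $c$, then $\lambda_g=\langle y_g\rangle$ with $|y_g|=c$. In particular $y_1=\#$. The *depth* of $q$ is the least $d$ such that $\mathrm{pred}^d(q)$ is a root. It is less than $n$.

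Let $N$ be the least power of two with $N\ge n$. For each power of two $h<N$, some residue modulo $h$ is taken by the depths of at most $n/h$ states. Let $Z_h$ consist of these states and the roots of the cycles longer than $h$. Then $|Z_h|\le2n/h$.

For every state $q$ and every power of two $h\le N$, we can fix a factorization $\lambda_q=\lambda_gz$ with $|z|<h$ such that

- (a) $g$ is the root of a cycle of length at most $h$, or
- (b) $h<N$ and $g\in Z_h$.

Indeed, if $q$ has depth less than $h$, let $g$ be its root. This always applies when $h=N$, and then gives (a). Otherwise $q,\mathrm{pred}(q),\dots,\mathrm{pred}^{h-1}(q)$ have $h$ consecutive depths, so one of them lies in $Z_h$.

We use only the guides $y_g$ for roots $g$, and the guides $\bot x$ and $\top x$, where $x$ is the suffix of length $2h$ of $\lambda_g$ for some $g\in Z_h$. Their total length is at most
$$n+\sum_h2\cdot\frac{2n}{h}(2h+1)\le n+12n\log N.$$
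This proves item 3.

**Probes.** Fix a gap rule $([\alpha,\beta),a)$ and a word $u\in[\alpha,\beta)$. We construct a pair $(y,\pi)$ such that $\pi[y]=(I,a)$ with $u\in I\subseteq[\alpha,\beta)$, and such that $\pi\in P(w)$ whenever $(u,a)$ is a step of $w$.

If $u=\alpha$, take the plain pair of $(\{u\},a)$. Otherwise, let $i$ and $j$ be the first positions at which $u$ differs from $\alpha$ and from $\beta$, respectively. Both are at most $|u|+1$, because in every $\lambda_q$ all symbols to the left of a $\#$ are $\#$.

Suppose $i=j$. Then $\alpha$, $u$ and $\beta$ share a suffix $f$ of length $i-1$, and their symbols in position $i$ are strictly increasing. Let $W$ consist of the words ending with $cf$, where $c$ lies strictly between the symbols of $\alpha$ and $\beta$ in position $i$. This is a window of $u$, and $u\in W\subseteq[\alpha,\beta)$. Take the plain pair of $(W,a)$, which depends only on the gap rule.

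Suppose $i\ne j$. Then $k=\min\{i,j\}$ is the first position at which $\alpha$ and $\beta$ differ. Put $e=\max\{i,j\}$, and let $\tau$ be the endpoint that first differs from $u$ in position $e$. Since $e\ge2$, we have $\tau\neq\langle\top\rangle$, so $\tau=\lambda_q$ for a state $q$. Let $\bowtie$ be $\succeq$ if $\tau=\alpha$, and $\prec$ if $\tau=\beta$.

Let $h$ be the largest power of two not exceeding $\min\{e-1,N\}$. Let $W$ consist of the words agreeing with $\tau$ in positions $1,\dots,\max\{k,h\}$. As $\max\{k,h\}\le e-1\le|u|$, this is a window of $u$. Every word of $W$ compares with the other endpoint as $u$ does, because that comparison is decided in position $k$. Hence
$$u\in\{v\in W\mid v\bowtie\tau\}\subseteq[\alpha,\beta).\tag{2}$$

Take the factorization $\tau=\lambda_gz$ fixed for $q$ and $h$. Since $|z|<h\le e-1$, the word $z$ is a suffix of $u$.

- In case (a), let $y=y_g$. Then $\langle y\rangle z=\tau$.
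- In case (b), $h<N$ implies $e\le2h$. Let $x$ be the suffix of length $2h$ of $\lambda_g$. Put $y=\bot x$ if $\bowtie$ is $\prec$, and $y=\top x$ otherwise. The threshold $\langle y\rangle z$ agrees with $\tau$ in positions $1,\dots,2h$, so $u\bowtie\langle y\rangle z$. It is smaller than $\tau$ when $y=\bot x$ and larger when $y=\top x$. Thus $v\bowtie\langle y\rangle z$ implies $v\bowtie\tau$.

In both cases $|y|\le2|u|+1$. By (2), the probe $\pi=(a,W,z,|y|,\bowtie)$ has the required properties. The pair $(y,\pi)$ depends only on the gap rule, the endpoint $\tau$ and $h$.

Let $B$ be the set of all pairs so constructed. Each gap rule contributes at most $2+2(\log N+1)$ pairs. Items 1 and 2 follow from the corresponding properties of the gap rules. □

Call a sequence of updates *legal* if every promotion is on a word $w\notin L$ with $S(w)<1$, and every demotion is on a word of $L$. Algorithm 1 makes only legal updates. A promotion is *saturated* for $y$ if $t_y=1$. Below, the score of an update means the score of its word just before the update.

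**Lemma 6 (Invariants).** *After a legal sequence of updates containing $K$ promotions:*

- *(I) the scores of the demotions sum to at most $2K+2$;*
- *(II) $\omega_y\ge(2|\Delta|)^{-|y|}\,2^{c_y-1}$, where $c_y$ is the number of promotions saturated for $y$;*
- *(III) if $\pi[y]$ is sound, then $\rho_y(\pi)$ has never decreased.*

*Proof.* Initially $\sum_y\omega_y=\sum_{h\ge1}2^{-h}=1$. A promotion raises this sum by $S(w)<1$, and a demotion lowers it by $S(w)/2$. The sum stays positive, which gives (I).

For (II), let $V_y=\sum_\pi\rho_y(\pi)$, and let $e_y$ be the total amount added to $V_y$ by Line 3 of Algorithm 2. Then $e_y\le\sum_k1/(k(k+1))\le1$. We claim that
$$\omega_y\,2^{\,e_y-V_y-c_y}$$
never decreases. There are three cases.

- In an unsaturated promotion, $V_y-e_y$ grows by $t_y$, and $\omega_y$ is multiplied by $1+t_y\ge2^{t_y}$.
- In a saturated promotion, $V_y-e_y$ is unchanged, $c_y$ grows by one, and $\omega_y$ doubles.
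- In a demotion, $V_y$ drops by at least $t_y$, and $\omega_y$ is multiplied by $1-t_y/2\ge2^{-t_y}$.

The two inequalities hold on $[0,1]$ by convexity of the exponential. Comparing with the initial value and using $V_y\ge0$ gives (II).

Finally, a sound rule fires on no demoted word, which gives (III). □

**Lemma 7.** *A legal sequence of updates on words of length at most $\ell$ contains $O(m\log m\log(m\ell))$ promotions. Even without a bound on the lengths, it contains finitely many.*

*Proof.* Charge each promotion to a pair $(y,\pi)\in B$ given by item 2 of Lemma 5.

Just before a promotion saturated for $y$, we have $\omega_y\le S(w)<1$. By (II), at most $2+|y|\log(2|\Delta|)$ promotions are saturated for $y$.

Now consider the promotions charged to $(y,\pi)$ that are not saturated for $y$. Before each of them $\rho_y(\pi)<1$. The first makes $\rho_y(\pi)$ positive, because $\pi\in P(w)$. Each later one at least doubles it, and by (III) it never decreases. So there are finitely many, which proves the second assertion.

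Suppose there are $K\ge1$ promotions, on words of length at most $\ell$, and put $p=4|\Delta|^2(\ell+1)^4$. The first increment of $\rho_y(\pi)$ is at least $1/(K(K+1)p)$. Therefore
$$K\le\sum_y\big(2+|y|\log(2|\Delta|)\big)+|B|\,\big(2+\log(K(K+1)p)\big),\tag{3}$$
where $y$ ranges over the distinct guides of $B$. By Lemma 5, this gives $K=O\big(m\log m\,(\log K+\log(m\ell))\big)$. Either the term $\log(m\ell)$ dominates, or $K/\log K=O(m\log m)$ and so $K=O(m\log^2m)$. The bound holds in both cases. □

**Theorem 8.** *Let $L$ be accepted by a WDFA of size $m$. Against every teacher, Algorithm 1 halts and returns the minimum WDFA for $L$. It runs in polynomial time, all its hypotheses are WDFAs, and it asks $O(m\ell\log m\log(m\ell))$ equivalence queries, where $\ell$ is the length of the longest counterexample. It needs to know neither $m$ nor $\ell$.*

*Proof.* Call an iteration *idle* if it receives a counterexample and makes no update. By (1), a word $w$ accepted by $\mathcal H_\theta$ satisfies $S(w)<2(|w|+1)\theta$, and this bound is at most $1$ when $|w|\le b$. Every idle iteration therefore increases $b$.

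Consider an initial part of the execution with counterexamples of length at most $\ell$. It has at most $\ell$ idle iterations, and its number $K$ of promotions is bounded by Lemma 7. By (1), each demotion has score at least $\theta\ge1/(2\ell+2)$. By (I), there are at most $(2K+2)(2\ell+2)$ demotions. This bounds the number of queries, and Lemma 2 then bounds the time.

It remains to exclude an infinite execution with ever longer counterexamples. By Lemma 7 it would contain finitely many promotions. After them only finitely many inner weights are positive, and each demotion resets at least one. So eventually all iterations are idle, the weights are fixed, and $\theta$ tends to zero. The one-sided scores now take finitely many values. Once $\theta$ is below all the positive ones, every accepted word has score zero by (1). No iteration can then be idle, a contradiction.

The last hypothesis accepts $L$, and it is minimized in polynomial time. □

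By the determinization result recalled in Section 2, the same algorithm learns Wheeler NFAs in polynomial time.

## 5. On the Number of Queries and Examples

**Equivalence Queries.** The factor $\ell$ in Theorem 8 is unavoidable with Wheeler hypotheses. When $s$ is polynomial in $m$ and $\ell$, the following bound matches that theorem up to logarithmic factors.

**Theorem 9.** *There is a constant $C$ such that the following holds whenever $m,\ell\ge C\log(m\ell s)$. Every deterministic learner that asks only equivalence queries, on WDFAs with at most $s$ states, can be forced to ask $\Omega(m\ell/\log^2(m\ell s))$ queries. The target is a WDFA of size at most $m$ over three letters, and all counterexamples have length at most $\ell$.*

*Proof.* Let $\Sigma=\{0,1,2\}$, $t=\lceil\log(m\ell s)\rceil$ and $r=\lfloor\ell/(2t+1)\rfloor-1$. Call the words in $2\{0,1\}^t$ *codes*. Forbidding a code $fa$ as a factor is the rule $([\langle\bot\rangle f,\langle\top\rangle f),a)$. By Lemma 1, forbidding $k$ codes gives a WDFA of size $O(kt)$. Choose $k=\Theta(m/t)$ so that this size is at most $m$.

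Since $kr\le2^t$, there are disjoint sets $V_1,\dots,V_k$ of $r$ codes each. The target will forbid one code from each set. The teacher shrinks the sets, keeping every choice in $V_1\times\dots\times V_k$ consistent with its answers.

Suppose that $|V_i|\ge2$ for some $i$, and that the learner submits $\mathcal H$. As $2^t>s$, some $x\in\{0,1\}^t$ is a suffix of none of the thresholds $\lambda_q$ of $\mathcal H$. All words ending with $x$ compare alike with these thresholds. By Lemma 4, those read by $\mathcal H$ reach the same state. The teacher answers as follows.

- If $\mathcal H$ rejects $x$, it returns $x$, which belongs to every target.
- Otherwise, if $\mathcal H$ rejects $xgx$ for some $g\in V_i$, it removes $g$ from $V_i$ and returns $xgx$. This word belongs to every remaining target.
- Otherwise, each $gx$ with $g\in V_i$ labels a loop at the final state reached by $x$. The teacher returns $x\prod_{g\in V_i}(gx)$. This word is accepted by $\mathcal H$ and belongs to no remaining target.

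Each answer has length at most $\ell$ and removes at most one code. The teacher can thus refute at least $k(r-1)=\Omega(m\ell/t^2)$ hypotheses. □

**Predictions and Random Examples.** The factor $\ell$ disappears if we predict directly from the score.

**Theorem 10.** *On words of length at most $\ell$, WDFAs of size $m$ can be predicted online in polynomial time with at most $M=O(m\log m\log(m\ell))$ mistakes. They are PAC learnable in polynomial time from $O((M+\log(1/\gamma))/\varepsilon)$ examples. They are also PAC learnable in polynomial time with a WDFA as output.*

*Proof.* Predict $w\in L$ exactly when $S(w)<1$. After a mistake, promote if $w\notin L$ and demote if $w\in L$. These updates are legal, and each demotion has score at least $1$. By (I) there are at most $3K+2$ mistakes, where $K$ is bounded by Lemma 7. Lemma 2 bounds the time.

The other claims follow from two standard conversions. A polynomial-time predictor that makes at most $M$ mistakes, and changes only after mistakes, yields a PAC learner with the stated sample size [20]. A polynomial-time learner from equivalence queries yields a PAC learner with the same class of hypotheses [21], and we apply this to Theorem 8. □

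Every subset of $\{0,1\}^t$ is accepted by a trie, which is a WDFA of size below $2^{t+2}$. WDFAs of size $m$ therefore shatter $\Omega(m)$ words of length $O(\log m)$. Hence $\Omega(m)$ mistakes and, by [22], $\Omega(m/\varepsilon)$ examples are necessary, regardless of running time.

**Unknown Alphabets and Orders.** As in [4], the alphabet need not be given, provided that letters can be compared. Run Algorithm 1 over the set $\Gamma$ of letters seen so far, and restart whenever a counterexample contains a new letter. Between restarts the answers are valid for $L\cap\Gamma^*$, whose WDFA is obtained from $\mathcal A$ by deleting edges and unreachable states. The cost is a factor of at most $|\Sigma|+1$.

For prediction, and hence for PAC learning, the order is not needed either.

**Proposition 11.** *Suppose that $L$ has a WDFA with $n$ states and size $m$ under some order of $\Sigma$. Run with any order of $\Sigma$, the predictor of Theorem 10 makes $O(n|\Sigma|^2\ell\log(m\ell))$ mistakes on words of length at most $\ell$.*

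*Proof.* Define the thresholds $\lambda_q$ using the true order. Let $w\notin L$ have length at most $\ell$, and let $(u,a)$ be the step at which the WDFA fails. Let $cf$, with $c$ a symbol, be the shortest suffix of the finite word $\#u$ that is a suffix of no $\lambda_q$. If there is none, let $cf=\#u$.

The set $W$ of words ending with $cf$ is a window of $u$ under every order. In the true order, its members compare with each $\lambda_q$ as $u$ does. By Lemma 4, the rule $(W,a)$ is sound.

The word $f$ has length at most $\ell$ and is a suffix of some $\lambda_q$. So at most $n(\ell+1)(|\Sigma|+1)^2$ rules arise in this way. Their plain pairs satisfy items 1 and 2 of Lemma 5 for words of length at most $\ell$, and they use the single guide $\#$. Inequality (3) relies only on those two items. It gives $K=O(n|\Sigma|^2\ell\log(m\ell))$, and again there are at most $3K+2$ mistakes. □

## 6. Automata of Width Two

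For distinct states $p,q$ of a DFA, put $p<q$ if every word reaching $p$ precedes every word reaching $q$. The *co-lexicographic width* of the DFA is the size of a largest antichain of this partial order [10].

By Lemma 4, WDFAs have width one. Conversely, splitting the states of a DFA of width one according to the last letter read gives a WDFA with at most $|\Sigma|$ additional states. Our positive results thus cover the whole first level. To show that they stop there, we embed narrow branching programs in the hierarchy.

A *layered automaton* of length $t$ and breadth $p$ is a DFA over $\{0,1\}$ whose states form layers $0,\dots,t$ of at most $p$ states each. The initial state is in layer $0$, edges lead from one layer to the next, and the final states are in layer $t$. Define the *markers* $\mu_i=01^{i+1}0$ and the encoding
$$\mathrm{enc}(x_1\cdots x_t)=\mu_1x_1\mu_2x_2\cdots\mu_tx_t.$$

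**Lemma 12.** *If $\mathcal B$ is a layered automaton of length $t$ and breadth $p$, then $\mathrm{enc}(L(\mathcal B))$ is accepted by a binary DFA of size $O(pt^2)$ and co-lexicographic width at most $p$.*

*Proof.* The DFA checks the markers and simulates $\mathcal B$ on the data bits. It has one state for each proper prefix of $\mu_1$. Its other states are pairs $(c,q)$. The *context* $c$ is the input read since the start of the last complete marker, and $q$ is the current state of $\mathcal B$.

A context has the form $\mu_i$ or $\mu_ibv$, where $b$ is a bit and $v$ is a proper prefix of $\mu_{i+1}$ (empty if $i=t$). There are $O(t^2)$ contexts. Each determines the layer of $q$, so it occurs in at most $p$ states.

Each context contains exactly one occurrence of a factor $01^j0$ with $j\ge2$, namely at its beginning. Hence no context is a proper suffix of another, or a suffix of a proper prefix of $\mu_1$. The sets $\{0,1\}^*c$ and the singletons of the proper prefixes of $\mu_1$ are therefore pairwise disjoint. They are also convex, so of any two, one entirely precedes the other. Since every word reaching $(c,q)$ ends with $c$, incomparable states must have the same context. □

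**Theorem 13.** *Consider binary DFAs of co-lexicographic width at most two.*

1. *For every $r$, there is a family of such DFAs of size $O(r^4)$ with the following property. Every deterministic learner that asks only equivalence queries, on NFAs with fewer than $e^{r/16}$ states, can be forced to ask $\lfloor e^{r/4}\rfloor$ queries by counterexamples of length $O(r^4)$.*
2. *If these DFAs are PAC learnable in polynomial time, with any class of hypotheses, then so are DNF formulas.*

*Proof.* For item 1 we adapt Angluin's approximate fingerprints [2]. Let $X=(x_1,\dots,x_r)$ and $X'=(x'_1,\dots,x'_r)$ be tuples of words in $\{0,1\}^r$, and write
$$w(X,X')=\mathrm{enc}(x_1x'_1\cdots x_rx'_r).$$
For $I=(i_1,\dots,i_r)\in\{1,\dots,r\}^r$, let $L_I$ consist of the words $w(X,X')$ in which $x_j$ and $x'_j$ agree in bit $i_j$ for every $j$. A layered automaton of breadth two checks this condition by remembering one bit at a time. Lemma 12 gives a DFA of width at most two and size $O(r^4)$ for $L_I$.

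Let $\mathcal H$ be a hypothesis with $s<e^{r/16}$ states. If it rejects some $w(X,X)$, the teacher returns that word. This excludes no target.

Otherwise, fix an accepting run on each $w(X,X)$, and record its states at the beginnings of the $2r$ encoded blocks. There are at most $s^{2r}<e^{r^2/8}$ records, so more than $2^{r^2}e^{-r^2/8}$ tuples share one. By Hoeffding's inequality, a Hamming ball of radius $r^2/4$ contains at most $2^{r^2}e^{-r^2/8}$ tuples. Hence two tuples $X,X'$ with the same record differ in more than $r^2/4$ bits.

Alternating between their runs shows that $\mathcal H$ accepts $w(X,X')$. The teacher returns this word as a non-member. If $d_j$ is the Hamming distance between $x_j$ and $x'_j$, the fraction of all targets excluded is
$$\prod_j(1-d_j/r)\le e^{-\sum_jd_j/r}<e^{-r/4}.$$
So some target is still consistent with all answers after $\lfloor e^{r/4}\rfloor$ queries.

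For item 2 we repeat the input, as in [19]. Let $\varphi$ be a CNF formula with $r$ clauses and $k$ variables. A layered automaton of length $rk$ and breadth two evaluates $\varphi(x)$ on $x^r$. While reading the $j$-th copy of $x$, it remembers whether clause $j$ is already satisfied. On the last bit of that copy it has an edge only if the clause ends up satisfied.

By Lemma 12, a DFA of width at most two and size $O(r^2k^2)$ accepts $\mathrm{enc}(x^r)$ exactly when $\varphi(x)=1$. The map $x\mapsto\mathrm{enc}(x^r)$ is computable in polynomial time and depends only on $r$. A learner for the DFAs therefore gives one for CNF formulas and, by negation, for DNF formulas. □

Daniely and Vardi proved that DNF formulas are not PAC learnable in polynomial time, assuming that local pseudorandom generators of every polynomial stretch exist [23]. Under that assumption, DFAs of width at most $p$ are PAC learnable in polynomial time exactly when $p=1$. For learning from equivalence queries with automata as hypotheses, the same dichotomy holds unconditionally.

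## 7. Conclusions

The missing transitions of a Wheeler automaton form few co-lexicographic intervals, and this suffices to learn it from counterexamples or from random examples alone. The resulting numbers of queries, mistakes and examples are optimal up to logarithmic factors. The learnability results do not extend to width two, unconditionally for equivalence queries and under the hardness of learning DNF formulas for random examples.

Two questions remain open. Can a polynomial-time predictor achieve $\tilde O(m)$ mistakes with no dependence on the length of the words? Can a nearly linear mistake bound be achieved when the order of the alphabet is unknown?

## Declaration on Generative AI

The results and the text of this paper were produced by a generative AI model.

## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87–106.

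[2] D. Angluin, Negative results for equivalence queries, Machine Learning 5 (1990) 121–150.

[3] M. Kearns, L. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, J. ACM 41 (1994) 67–95.

[4] R. Gentilini, On learning incomplete automata, in: ICTCS 2026.

[5] E. Fernando, S. Rubin, R. Gopinath, Example-free learning of regular languages with prefix queries, 2025. arXiv:2504.02170.

[6] T. Gagie, G. Manzini, J. Sirén, Wheeler graphs: A framework for BWT-based data structures, Theoretical Computer Science 698 (2017) 67–78.

[7] J. Alanko, G. D'Agostino, A. Policriti, N. Prezza, Wheeler languages, Information and Computation 281 (2021) 104820.

[8] J. Alanko, G. D'Agostino, A. Policriti, N. Prezza, Regular languages meet prefix sorting, in: SODA 2020, pp. 911–930.

[9] R. Becker, D. Cenzato, N. Prezza, D. Puttini, On computing minimum Wheeler DFA from their language, in: ESA 2026. arXiv:2607.07563.

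[10] N. Cotumaccio, G. D'Agostino, A. Policriti, N. Prezza, Co-lexicographically ordering automata and regular languages, Part I, J. ACM 70(4) (2023).

[11] O. H. Ibarra, T. Jiang, Learning regular languages from counterexamples, J. Comput. Syst. Sci. 43 (1991) 299–316.

[12] P. García, E. Vidal, Inference of k-testable languages in the strict sense and application to syntactic pattern recognition, IEEE Trans. Pattern Anal. Mach. Intell. 12 (1990) 920–925.

[13] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Machine Learning 2 (1988) 285–318.

[14] A. Blum, L. Hellerstein, N. Littlestone, Learning in the presence of finitely or infinitely many irrelevant attributes, J. Comput. Syst. Sci. 50 (1995) 32–40.

[15] W. Maass, M. K. Warmuth, Efficient learning with virtual threshold gates, Information and Computation 141 (1998) 66–83.

[16] S. A. Goldman, S. S. Kwek, S. D. Scott, Agnostic learning of geometric patterns, J. Comput. Syst. Sci. 62 (2001) 123–151.

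[17] A. Conte, N. Cotumaccio, T. Gagie, G. Manzini, N. Prezza, M. Sciortino, Computing matching statistics on Wheeler DFAs, in: DCC 2023.

[18] S.-H. Kim, F. Olivares, N. Prezza, Faster prefix-sorting algorithms for deterministic finite automata, in: CPM 2023.

[19] L. Pitt, M. K. Warmuth, Prediction-preserving reducibility, J. Comput. Syst. Sci. 41 (1990) 430–467.

[20] N. Littlestone, From on-line to batch learning, in: COLT 1989, pp. 269–284.

[21] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[22] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, A general lower bound on the number of examples needed for learning, Information and Computation 82 (1989) 247–261.

[23] A. Daniely, G. Vardi, From local pseudorandom generators to hardness of learning, in: COLT 2021. arXiv:2101.08303.
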